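\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\sfat}{\operatorname{sfat}}
\newcommand{\Reg}{\operatorname{Reg}}

\title{Nearly Optimal Self-Play in Real-Valued General-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Players who all run a learning algorithm can have much less regret than a learner facing an adversary. In finite games, their regret need not grow with the horizon $T$ at all. For general-sum games constrained only by a combinatorial dimension, the best known bound was $\widetilde O(d^{3/4}T^{1/4})$, for binary losses of Littlestone dimension $d$ (Daskalakis and Golowich, STOC 2022). We determine the optimal rate for arbitrary losses in $[0,1]$. Up to logarithmic factors, it is
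$\int_0^1\min\{\sfat_\gamma,T\}\,d\gamma$,
where $\sfat_\gamma$ is the sequential fat-shattering dimension. The upper bound holds in every $n$-player game, with an extra factor $\sqrt n$. The lower bound holds for all deterministic uncoupled dynamics with two players. If $\sfat_\gamma$ grows as $\gamma^{-p}$, the rate is polylogarithmic for $p\le1$ and $\widetilde\Theta(T^{1-1/p})$ for $p>1$.

We start from the structural exponential mechanism, which Moran and Yan introduced for private learning. As in that mechanism, a rank penalty gives newly appearing candidates negligible weight at a logarithmic price. We use the time during which they remain negligible to find conflicts between scales and to remove them smoothly. This allows chaining over legal actions while keeping each player predictable to the others.
\end{abstract}

\section{Introduction}

Learning in games asks how well selfish players can do when each sees only its own losses. The usual measure is regret, the gap between a player's total loss and that of its best fixed action. If every player has regret at most $\varepsilon T$ after $T$ rounds, their average play is an $\varepsilon$-approximate coarse correlated equilibrium.

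When the actions are models rather than entries of a short list, their number is a poor measure of difficulty. Online learning replaces it by the Littlestone dimension~\cite{Lit88,BPS09} and, for real-valued losses, by the sequential fat-shattering dimension~\cite{RST15}. These dimensions govern regret against an adversary. In \emph{self-play}, however, the opponents are learners too. We are led to two questions:
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item \textbf{Acceleration:} When is self-play easier than play against an adversary?
\item \textbf{Rates:} What is the least regret that all players can achieve together?
\end{enumerate}

For finite games, the dependence on $T$ is understood. Acceleration was first obtained in zero-sum games~\cite{DDK11,RS13}. In general-sum games, the bound fell from $\sqrt T$ to $T^{1/4}$~\cite{SALS15}, to $\log^4T$~\cite{DFG21}, to $\log T$~\cite{FAL22,Ha26}, and to a constant~\cite{LFO26,ALM26,SP26}. These bounds depend on the number of actions or, in convex games~\cite{FAL22}, on the dimension of the strategy sets.

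Much less is known for general action sets. Daskalakis and Golowich~\cite{DG22} proved a bound of $\widetilde O(\sqrt n\,d^{3/4}T^{1/4})$ for $n$-player games with binary losses and Littlestone dimension $d$. For real-valued general-sum games, we know of no bound in terms of the sequential fat-shattering dimension that improves on the adversarial one.

We answer both questions up to logarithmic factors. The optimal self-play regret is the integral of the sequential fat-shattering dimension, truncated at $T$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The same integral is the optimal cumulative loss in \emph{realizable} online regression~\cite{DG22}. Thus facing other learners is, in the worst case, as easy as learning without noise.

The upper bound has two parts. The first is an exponential mechanism with one level for each scale, under which the next round of play can be forecast to accuracy $O(1/T)$ (Theorem~\ref{thm:mechanism}). The second is a construction of data-dependent candidates for this mechanism (Sections~\ref{sec:one-scale} and~\ref{sec:application}). It rests on the principle behind the structural exponential mechanism of Moran and Yan~\cite{MY26}: a change in the candidate set has almost no effect if each new candidate is dominated by an old one of higher rank.

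\section{Main Results}

We use the model of~\cite{DG22}. There are $n\ge2$ players, with arbitrary nonempty action sets $A_i$ and losses $\ell_i:A_1\times\dots\times A_n\to[0,1]$. A \emph{mixed action} is a finitely supported distribution on actions, and losses are extended multilinearly. In round $t=1,\dots,T$, where $T\ge2$, player $i$ chooses a mixed action $q_{i,t}$. Write $\mu_{i,t}=\bigotimes_{k\ne i}q_{k,t}$ for the play of its opponents. The player then observes the loss vector $u_{i,t}:a\mapsto\ell_i(a,\mu_{i,t})$. Its regret after $T'\le T$ rounds is
\[
\Reg_i(T')=\sum_{t\le T'}u_{i,t}(q_{i,t})-\inf_{a\in A_i}\sum_{t\le T'}u_{i,t}(a).
\]
In \emph{deterministic uncoupled dynamics}, $q_{i,t}$ is a function of $n$, $T$, $\ell_i$, and the player's earlier observations. We make no claim of computational efficiency.

Let $\mathcal F_i=\{\ell_i(a,\cdot):a\in A_i\}$, and let $\sfat_\gamma(\mathcal F_i)$ be its sequential fat-shattering dimension at scale $\gamma$ (Definition~\ref{def:sfat}). It may be infinite.

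\subsection{The Optimal Rate of Self-Play}

\begin{theorem}[Self-play in general-sum games]\label{thm:upper}
There are deterministic uncoupled dynamics such that, in every game, for every player $i$ and every $T'\le T$,
\[
\Reg_i(T')\le O\!\left(\sqrt n\,\log^6(nT)\right)\cdot
\left(1+\int_0^1\min\{\sfat_\gamma(\mathcal F_i),T\}\,d\gamma\right).
\]
\end{theorem}

The proof is completed in Section~\ref{sec:application}. A player's bound involves only its own class, however complex the other players' classes are. For binary losses, the integral is at most the Littlestone dimension. Appendix~\ref{sec:extensions} treats unknown horizons and opponents who abandon the dynamics.

\begin{theorem}[Lower bound for uncoupled dynamics]\label{thm:lower}
Let $D:(0,1]\to\mathbb Z_{\ge0}$ be nonincreasing. For all deterministic uncoupled two-player dynamics, there is a game with $\sfat_\gamma(\mathcal F_i)\le D(\gamma)$ for all $i$ and $\gamma$ in which
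\[
\max_i\Reg_i(T)\ge\frac1{4\log T}\int_0^1\min\{D(\gamma),T\}\,d\gamma-2.
\]
This holds even if the players observe each other's mixed actions exactly.
\end{theorem}

The proof is in Section~\ref{sec:lower}. For a fixed number of players and $D(\gamma)=\lfloor\gamma^{-p}\rfloor$, the worst-case rates compare as follows, ignoring logarithmic factors.
\begin{center}
\begin{tabular}{lccc}
 & $p\le1$ & $1<p<2$ & $p\ge2$\\ \hline
Against an adversary~\cite{RST15} & $\sqrt T$ & $\sqrt T$ & $T^{1-1/p}$\\
In self-play (Theorems~\ref{thm:upper} and~\ref{thm:lower}) & $1$ & $T^{1-1/p}$ & $T^{1-1/p}$
\end{tabular}
\end{center}
Self-play therefore gives a polynomial gain exactly when $p<2$.

\subsection{A Nested Exponential Mechanism with Forecasts}\label{sec:mechanism}

All players use the parameters
\begin{equation}\label{eq:parameters}
\begin{gathered}
H=\lceil\log_2T\rceil,\qquad M=4H^2,\qquad W=(H+2)M,\qquad b_j=2^{3-j},\\
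\sigma=\frac1{100\sqrt{nH}},\qquad \eta=\frac{\sigma}{10W},\qquad \xi=2^{-H}\eta^2 .
\end{gathered}
\end{equation}
Here $W$ is the length of a window of rounds, $\eta$ is a learning rate, and $\xi$ is a negligible error. We now drop the player index and write $X$ for the set of pure profiles of the opponents. Lemma~\ref{lem:extrapolation} supplies weights $\alpha_1,\dots,\alpha_M$, with $\sum_r|\alpha_r|\le2$, that extrapolate polynomials of degree $H$ one step ahead. Set
\[
\widehat\mu_t=\sum_{r=1}^M\alpha_r\mu_{t-r},\qquad\text{where }\mu_t=0\text{ for }t\le0.
\]

\paragraph{Setup.}
A \emph{candidate system} has $J$ levels, where $1\le J\le H$ may depend on the player. Level $j$ has a finite set $\Omega_j$ of \emph{paths}, each a sequence of $T$ states, and a positive probability distribution $\pi_j$ on $\Omega_j$. A \emph{node} of depth $j$ is a tuple in $\Omega_1\times\dots\times\Omega_j$, and its children extend it by one path. The nodes of depth $J$ are the \emph{leaves}.

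In round $t$, each leaf $\omega$ has a mixed action $g_t(\omega)$. Each node of depth $j\ge1$ has a \emph{forecast} $m_{j,t}$ and a \emph{cost} $c_{j,t}$, both in $[-b_j,b_j]$. We view these also as functions of the leaves below the node, and put
\[
m_t=\sum_jm_{j,t},\qquad c_t=\sum_jc_{j,t},\qquad L_t=\sum_{r\le t}c_r.
\]
The system is built online. The functions $g_t,m_{j,t},c_{j,t}$ depend only on the first $t$ states of the paths. The law of these states, the actions, and the forecasts are known before round $t$, and the costs are known after it.

For a real function $L$ on the leaves, set $\Phi_\omega=L(\omega)$ at each leaf. For a node $v$ of depth $j-1$, with children $v'=(v,\omega_j)$, set
\begin{equation}\label{eq:nested}
\Phi_v=-\frac{b_j}\eta\log\sum_{\omega_j}\pi_j(\omega_j)e^{-\eta\Phi_{v'}/b_j},
\qquad
P(v'\mid v)=\pi_j(\omega_j)e^{-\eta(\Phi_{v'}-\Phi_v)/b_j}.
\end{equation}
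Let $P[L]$ be the distribution on leaves with these conditional probabilities, and let $\Phi(L)$ be the value at the root.

\begin{algorithm}[H]
\caption{Nested exponential mechanism with forecasts}\label{alg:mechanism}
\begin{algorithmic}[1]
\Require A candidate system.
\For{$t=1,\dots,T$}
\State Set $p_t\gets P[L_{t-1}+m_t]$.
\State Play $q_t\gets\sum_\omega p_t(\omega)g_t(\omega)$.
\EndFor
\end{algorithmic}
\end{algorithm}

If $L$ depends only on the first $t$ states, then so does every $\Phi_v$. Hence $P[L]$ is the product of the $\pi_j$, reweighted by a function of the first $t$ states. It follows that $q_t$ can be computed before round $t$. It also follows that, under $P[L]$, all later steps of the paths follow their prior transition probabilities.

\begin{theorem}[Nested exponential mechanism]\label{thm:mechanism}
Let all players run Algorithm~\ref{alg:mechanism}, and let $s_0\ge1$ be an integer. Suppose that for every player and every integer $s_0\le s\le T-W$ there is a set of \emph{regular} leaves with the following properties. In them, $t$ ranges over the rounds in $(s,s+W]$, and $w$ ranges over the complex disc $|w-s|<2W$.
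\begin{enumerate}
\item \textbf{Negligible exceptions.} The regular leaves have probability at least $1-\xi^H$ under $P[L_s]$.
\item \textbf{Slow actions.} For every regular leaf there is a holomorphic function $\widetilde g(w)$, with values in the complex measures on a finite set of actions, such that $\|\widetilde g(w)\|_1\le1+1/(8n)$ and $\|g_t-\widetilde g(t)\|_1\le\xi$.
\item \textbf{Linear costs.} For every node of depth $j\ge1$ on the branch to a regular leaf there is a function $\widetilde c_j(w,x)$, $x\in X$, holomorphic in $w$, such that $|\widetilde c_j(w,x)|\le b_j$ and
\[
|c_{j,t}-\widetilde c_j(t,\mu_t)|\le\xi b_j,\qquad
|m_{j,t}-\widetilde c_j(t,\widehat\mu_t)|\le\xi b_j.
\]
\end{enumerate}
Then every player has $\|\mu_t-\widehat\mu_t\|_1\le3/T$ for $s_0+W\le t\le T$. Moreover, for all $T'\le T$ and all nonempty sets $G_j\subseteq\Omega_j$,
\begin{equation}\label{eq:utility}
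\sum_{t\le T'}\langle p_t,c_t\rangle\le
\max_{\omega\in\prod_jG_j}L_{T'}(\omega)
+\frac1\eta\sum_{j=1}^Jb_j\log\frac1{\pi_j(G_j)}+s_0+W+1.
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:mechanism-proof}. In~\eqref{eq:utility}, the complexity of level $j$ is multiplied by its scale $b_j$. Summing over the levels will give the integral in Theorem~\ref{thm:upper}. The players never compute the regular leaves or the holomorphic functions.

\section{Technical Overview}

We describe the ideas informally and say where they come from. We begin with fixed candidates, then let the candidates depend on the history at one scale, and finally combine the scales.

\subsection{Fixed Candidates: Forecasting the Play}

A learner who knows the next loss pays only the prior term in~\eqref{eq:utility}. This is the basis of optimism~\cite{RS13}. The high-order smoothness of self-play was discovered in~\cite{DFG21} and sharpened, with a $\sqrt n$ dependence, in~\cite{Ha26}; see also~\cite{DEEK26}. Stable high-order forecasts appear in~\cite{LFO26,ALM26}. Exponential weights with one learning rate for each level of a tree are familiar from algorithmic chaining and nested bandits~\cite{CGGG17,MMRZ22}.

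We need a smoothness argument that tolerates many levels and a few arbitrary leaves. Within a window, we multiply the speed of the dynamics by a complex number $z$. The play stays bounded for $|z|<2$, and its coefficient of $z^k$ is, after a delay, a polynomial of degree $k$ in time. The forecast error thus vanishes to order $H+1$ at $z=0$. By the Schwarz lemma, it is $O(2^{-H})$ at $z=1$.

\subsection{One Scale: Dimension as Rank}

An infinite class has no useful fixed list of candidates. They must be generated from the history, and their arrival threatens smoothness. Moran and Yan~\cite{MY26} face the same problem when their dataset changes by one example. They give each candidate a rank and reward high rank exponentially. A candidate present on only one of the two datasets is charged to a candidate of higher rank and almost equal score. Such candidates then have total probability at most $\delta$. The price is linear in the range of the rank and only logarithmic in $1/\delta$.

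We apply this principle to consecutive histories. A candidate is a version space, and its rank is its dimension at scale $\gamma$. After each round it has children of lower rank, which inherit its score and share a $\delta$ fraction of its weight. Histories only grow, so we need neither the deletion maps of~\cite{MY26} nor their canonical rank on predictors.

The version spaces are those of the Standard Optimal Algorithm and its real-valued form~\cite{Lit88,BPS09,RST15}. Their predictors need not be legal actions. We cut a version space further until some mixed action approximates its predictor. This step adapts the use of irreducibility and minimax duality for proper learning in~\cite{GGKM21,HLM21,DG22}.

\subsection{Many Scales: Probes and Gates}

One scale gives regret about $\gamma T+\sfat_\gamma$. This is $T^{p/(p+1)}$ when $\sfat_\gamma=\gamma^{-p}$, which is no improvement over $\sqrt T$ once $p\ge1$. To do better, the fine levels must learn faster than the coarse ones. That is safe only if a fine candidate's loss is close to that of the coarse candidate above it. An improper learner can enforce this by clipping, but a clipped loss function is not an action.

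The proper multi-scale learner of~\cite{DG22} can be made to move slowly in total variation. Slow movement is not enough for us. In a general-sum game, two actions that are almost equivalent for one player can be entirely different for another, so even the finest level must move predictably.

We therefore give each fine candidate a \emph{gate}, which mixes it with the coarser one. If the two disagree at a point $x$ for leaves of non-negligible total weight, we \emph{probe} $x$. Every level may then correct itself at $x$, and the gates of the leaves that still disagree begin to close. Closing must take many rounds in order to be smooth, and the offending leaves may gain weight meanwhile.

The logarithmic price of the rank penalty resolves this. We can afford to introduce candidates, and to probe, at weight $\exp(-\Theta(\log T\log(nT)))$. The gates then close before the offending leaves become significant. At every point, almost all leaves are free of disagreement, much as in the good families of~\cite{MS14} used in~\cite{MY26}.

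\section{Technical Preliminaries}

Logarithms are natural unless a base is shown. All measures have finite support, and $\|\cdot\|_1$ is the sum of the absolute values of the masses. For a function $f$ and a real or complex measure $\mu$, we write $f(\mu)=\sum_x\mu(x)f(x)$. We will use the following consequences of~\eqref{eq:parameters} without comment:
\[
\eta H\le10^{-4},\qquad \max\{H,T\}\,\xi\le\eta^2,\qquad
2^HW\xi\le\tfrac12,\qquad \textstyle\sum_jb_j\le8,\qquad b_j\ge8\xi\ \ (j\le H).
\]

\begin{definition}[Sequential fat-shattering dimension~\cite{RST15}]\label{def:sfat}
Consider a complete binary tree whose internal nodes are labeled by pairs $(x,y)\in X\times\mathbb R$. A class $\mathcal F\subseteq[0,1]^X$ \emph{$\gamma$-shatters} the tree if, for every root-to-leaf path, some $f\in\mathcal F$ satisfies $f(x)\ge y+\gamma/2$ wherever the path turns right and $f(x)\le y-\gamma/2$ wherever it turns left. The supremum of the depths of such trees is $\sfat_\gamma(\mathcal F)$, and $\sfat_\gamma(\emptyset)=-1$.
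\end{definition}

The dimension is nonincreasing in $\gamma$.

\begin{lemma}[Stable extrapolation]\label{lem:extrapolation}
There are reals $\alpha_1,\dots,\alpha_M$ with $\sum_r|\alpha_r|\le2$ such that $f(t)=\sum_r\alpha_rf(t-r)$ for all $t$ and all polynomials $f$ of degree at most $H$.
\end{lemma}
\begin{proof}
Let $f$ be a real polynomial of degree at most $H$, and let $K=\max_{[-M,0]}|f|$. Markov's inequality for polynomials gives $|f'|\le2H^2K/M=K/2$ on $[-M,0]$. Each point of this interval is within distance one of $\{-M,\dots,-1\}$, so $|f(0)|\le K\le2\max_{1\le r\le M}|f(-r)|$. Thus $(f(-r))_r\mapsto f(0)$ is a linear functional of norm at most two on a subspace of $\ell_\infty^M$. Extend it by the Hahn--Banach theorem. Translation and linearity give the claim for all $t$ and for complex $f$.
\end{proof}

\section{Proof of the Nested Mechanism}\label{sec:mechanism-proof}

We first describe how the nested weights respond to a small, possibly complex, change.

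\begin{lemma}[Perturbation]\label{lem:perturbation}
Let $P(v'\mid v)$ be the conditional probabilities of $P[L]$, and let $0<\kappa\le1/100$. Attach complex numbers $\Delta(v)$ and $\chi(v)$ to each node $v$ of depth $j\ge1$. Assume that $\eta|\Delta(v)|\le\kappa b_j$, and that $\sum_{v'}P(v'\mid v)|\chi(v')-1|\le\kappa^2$ at every internal node. Put $Z=1$ at the leaves and define, from the leaves upward,
\[
y(v)=\frac{\eta\Delta(v)}{b_j}-\frac12\log Z(v),\qquad
Z(v)=\sum_{v'}P(v'\mid v)\chi(v')e^{-y(v')}.
\]
Let $Q(\omega)$ be the product of the factors $P(v'\mid v)\chi(v')e^{-y(v')}/Z(v)$ along the branch to $\omega$.
\begin{enumerate}
\item[(a)] We have $|Z(v)-1|\le5\kappa$, so the principal logarithm is defined, and $\|Q\|_1\le e^{11\kappa^2J}$.
\item[(b)] Suppose that $\Delta$ is real and $\chi=1$. Then $Q=P[L']$, where $L'(\omega)$ is $L(\omega)$ plus the sum of $\Delta$ along the branch to $\omega$. Moreover, $e^{-10\kappa J}\le P[L']/P[L]\le e^{10\kappa J}$.
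\end{enumerate}
\end{lemma}
\begin{proof}
If $|y|\le4\kappa$ at the children of $v$, then $|Z(v)-1|\le e^{4\kappa}-1+\kappa^2e^{4\kappa}\le5\kappa$. Hence $|\log Z(v)|\le6\kappa$ and $|y(v)|\le4\kappa$. By induction, these bounds hold everywhere.

Fix an internal node $v$, and let $N=\sum_{v'}P(v'\mid v)|e^{-y(v')}|\ge e^{-4\kappa}$. Then
\[
\sum_{v'}P(v'\mid v)|\chi(v')e^{-y(v')}|\le N+\kappa^2e^{4\kappa}\le(1+1.1\kappa^2)N.
\]
Taking real parts gives $|Z(v)|\ge N\cos(4\kappa)-\kappa^2e^{4\kappa}\ge(1-9.1\kappa^2)N$. The factors below $v$ therefore have absolute sum at most $e^{11\kappa^2}$, which proves (a).

For (b), use~\eqref{eq:nested} and $b_{j+1}=b_j/2$. By induction from the leaves, replacing $L$ by $L'$ increases $\Phi_v$, for $v$ of depth $j\ge1$, by $b_jy(v)/\eta$ plus the sum of $\Delta$ over the proper ancestors of $v$. Thus $Q=P[L']$. Each conditional probability is multiplied by $e^{-y(v')}/Z(v)\in[e^{-10\kappa},e^{10\kappa}]$.
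\end{proof}

Applying (b) with $\kappa=3\eta$ and with $\kappa=\eta W$ shows that, in every candidate system,
\begin{equation}\label{eq:drift}
p_{t+1}\le e^{30\eta H}p_t,
\qquad\text{and}\qquad
2^{-H}\le\frac{p_t}{P[L_s]}\le2^H\quad\text{for }s<t\le s+W.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:mechanism}]
Fix the actual run, and with it all candidate systems. Fix $s_0\le s\le T-W$. We bound the forecast error in round $s+W$.

\paragraph{Pruning the exceptions.}
Do the following for each player, with probabilities taken under $P[L_s]$. Call a leaf \emph{sound} if it is regular. Call an internal node sound if its unsound children have conditional probability at most $\xi$. If the root were unsound, then by induction the unsound nodes of depth $j$ would have probability greater than $\xi^j$. For $j=J\le H$, this contradicts Condition~1.

Call a node \emph{kept} if it and all its ancestors are sound. The root is kept, and each kept node lies on the branch to a regular leaf. For complex $z$, set $\chi(v)=z^{H+1}$ if $v$ is not kept but its parent is, and $\chi(v)=1$ otherwise. For $|z|<2$,
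\[
\sum_{v'}P(v'\mid v)|\chi(v')-1|\le(2^{H+1}+1)\xi\le\sigma^2.
\]

\paragraph{Complex dynamics.}
Let $|z|<2$. Put $\mu_t(z)=\mu_t$ for $t\le s$, and write $\widehat\mu_t(z)=\sum_r\alpha_r\mu_{t-r}(z)$. We define the rounds $t\in(s,s+W]$ recursively, for all players together. Let $w=s+z(t-s)$. At kept nodes, set
\begin{align*}
g_t(z)&=\widetilde g(w)+z^{H+1}\bigl[g_t-\widetilde g(t)\bigr],\\
m_{j,t}(z)&=\widetilde c_j(w,\widehat\mu_t(z))+z^{H+1}\bigl[m_{j,t}-\widetilde c_j(t,\widehat\mu_t)\bigr],\\
c_{j,t}(z)&=\widetilde c_j(w,\mu_t(z))+z^{H+1}\bigl[c_{j,t}-\widetilde c_j(t,\mu_t)\bigr].
\end{align*}
At all other nodes, use the actual values, constant in $z$. At a node of depth $j$, put
\[
\Delta_t(z)=z\Bigl[\sum_{s<r<t}c_{j,r}(z)+m_{j,t}(z)\Bigr].
\]
This involves only the measures of rounds before $t$. Let $p_t(z)$ be the measure $Q$ of Lemma~\ref{lem:perturbation} for $L_s$, $\Delta_t(z)$, and $\chi$. Let $q_t(z)=\sum_\omega p_t(z)(\omega)\,g_t(z)(\omega)$, and let $\mu_t(z)$ be the product of the opponents' measures $q_t(z)$.

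We claim that these objects are well defined and that $\|\mu_t(z)\|_1\le2$. Assume this for the earlier rounds. Then $\|\widehat\mu_t(z)\|_1\le4$. Since $2^{H+1}\xi=2\eta^2$, each term in the bracket defining $\Delta_t(z)$ has modulus at most $5b_j$. Hence $\eta|\Delta_t(z)|\le10\eta Wb_j=\sigma b_j$. Lemma~\ref{lem:perturbation}(a), with $\kappa=\sigma$, gives $\|p_t(z)\|_1\le e^{11\sigma^2H}\le e^{1/(4n)}$. Also $\|g_t(z)\|_1\le1+1/(8n)+2\eta^2\le e^{1/(4n)}$. Therefore $\|q_t(z)\|_1\le e^{1/(2n)}$ and $\|\mu_t(z)\|_1\le e^{1/2}\le2$.

All these objects are holomorphic in $z$, and the measures are supported on fixed finite sets. At $z=1$, Lemma~\ref{lem:perturbation}(b) and induction show that they coincide with the actual run.

\paragraph{Taylor coefficients.}
Call a family $f_t(z)$ \emph{graded to order $k$} if, for each $l\le k$, its coefficient of $z^l$ agrees with a polynomial in $t$ of degree at most $l$ for $s+lM<t\le s+W$. This property is preserved by sums and products. By Taylor expansion, it is preserved when a holomorphic function that does not depend on $t$ is applied to families vanishing at $z=0$. The families $\widetilde g(s+z(t-s))$ and $\widetilde c_j(s+z(t-s),x)$ are graded to every order.

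We show by induction on $k=0,\dots,H$ that all $\mu_t(z)$ are graded to order $k$. Assume this for order $k-1$, which is no assumption when $k=0$. Fix a kept node and $l\le k-1$. The family $c_{j,t}(z)$ is graded to order $k-1$. Hence the coefficient of $z^l$ in $\sum_{s<r<t}c_{j,r}(z)$ is a polynomial of degree at most $l+1$ for $t>s+lM$. The forecast looks back at most $M$ rounds, so the coefficient of $z^l$ in $m_{j,t}(z)$ is a polynomial of degree at most $l$ for $t>s+(l+1)M$. Because of its factor $z$, the family $\Delta_t(z)$ is graded to order $k$ and vanishes at $z=0$.

Modulo $z^{H+1}$, we may replace each multiplier $\chi=z^{H+1}$ by zero. Then $p_t(z)$ vanishes at the leaves that are not kept. At kept leaves, it is a holomorphic function, independent of $t$, of the values of $\Delta_t(z)$ at kept nodes. Thus $p_t(z)$, $q_t(z)$, and $\mu_t(z)$ are graded to order $k$.

\paragraph{The forecast.}
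Take $t=s+W$. Since $t-M>s+HM$, Lemma~\ref{lem:extrapolation} shows that $\mu_t(z)-\widehat\mu_t(z)$ is divisible by $z^{H+1}$. Its norm is at most $6$ for $|z|<2$. The Schwarz lemma, applied to each linear functional of norm one, gives
\[
\|\mu_t-\widehat\mu_t\|_1\le6\cdot2^{-H-1}\le3/T.
\]

\paragraph{Utility.}
The function $\Phi$ is a composition of concave nondecreasing functions, so it is concave. By the chain rule, its gradient at $L$ is $P[L]$. Passing from $L_{t-1}$ to $L_t$ through $L_{t-1}+m_t$ gives
\[
\Phi(L_t)-\Phi(L_{t-1})\ge\langle p_t,m_t\rangle+\langle P[L_t],c_t-m_t\rangle
=\langle p_t,c_t\rangle+\langle P[L_t]-p_t,c_t-m_t\rangle.
\]
Lemma~\ref{lem:perturbation}(b), with $\kappa=2\eta$, gives $|P[L_t]-p_t|\le p_t/100$. The last term therefore has modulus at most $\langle p_t,|c_t-m_t|\rangle/100$. This is always at most one, since $|c_t-m_t|\le16$.

For $t\ge s_0+W$, use the window starting at $s=t-W$. At its regular leaves, Condition~3 gives $|c_t-m_t|\le8(3/T+2\xi)\le40/T$. By~\eqref{eq:drift}, the other leaves have $p_t$-probability at most $(2\xi)^H\le2/T$. The last term then has modulus at most $1/T$.

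Sum over $t\le T'$ and use $\Phi(0)=0$. Finally, restricting each sum in~\eqref{eq:nested} to $G_j$ gives
\[
\Phi(L_{T'})\le\max_{\omega\in\prod_jG_j}L_{T'}(\omega)+\frac1\eta\sum_jb_j\log\frac1{\pi_j(G_j)}.
\]
This proves~\eqref{eq:utility}.
\end{proof}

\section{Candidates at One Scale}\label{sec:one-scale}

Fix a player, with actions $A$, loss $\ell$, and class $\mathcal F$. Fix a scale $0<\gamma\le1$ with $d=\sfat_\gamma(\mathcal F)<\infty$. A \emph{version space} is a set $V\subseteq A$, and its \emph{rank} is
\[
\rho(V)=\sfat_\gamma\{\ell(a,\cdot):a\in V\}.
\]
For nonempty $V$, define its \emph{center} and its two \emph{cuts} at $x\in X$ by
\begin{gather*}
h_V(x)=\sup\bigl\{y\in[0,1]:\rho(\{a\in V:\ell(a,x)\ge y\})=\rho(V)\bigr\},\\
V_x^{\pm}=\bigl\{a\in V:\pm(\ell(a,x)-h_V(x))>2\gamma\bigr\}.
\end{gather*}
The empty set has center zero and empty cuts. For $a\in V$, let
\[
B(V,a)=\{x:|\ell(a,x)-h_V(x)|>2\gamma\}
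\]
be the set of points at which one of the cuts retains $a$. Call $V$ \emph{playable} if some mixed action $e_V$ satisfies $|\ell(e_V,x)-h_V(x)|\le8\gamma$ for all $x$. We also declare $\emptyset$ playable, with an arbitrary mixed action $e_\emptyset$.

\subsection{Cuts and Playability}

We need two facts. The first is standard~\cite{RST15}. The second is a single-scale form of the minimax theorems of~\cite{HLM21,DG22}. We prove both.

\begin{lemma}[Cuts lower the rank]\label{lem:cuts}
If $V\ne\emptyset$, then $\rho(V_x^\pm)<\rho(V)$ for all $x$.
\end{lemma}

\begin{lemma}[Unplayable spaces can be cut]\label{lem:playable}
If $V$ is not playable, there is a distribution $\nu_V$ on $X$ such that $\nu_V(B(V,a))\ge\gamma$ for every $a\in V$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cuts}]
For $V_x^+$, this follows from the definition of $h_V(x)$ as a supremum. The same definition shows that $\{a\in V:\ell(a,x)\ge h_V(x)-\gamma\}$ has rank $\rho(V)$. Suppose that $V_x^-$ had rank $\rho(V)$ too. Joining two shattered trees below a root labeled $(x,h_V(x)-3\gamma/2)$ would give a shattered tree of depth $\rho(V)+1$, a contradiction.
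\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:playable}]
Suppose that there is no such distribution. Let $\varphi(a,x)=|\ell(a,x)-h_V(x)|$, extended bilinearly to distributions.

For every $\nu$, some $a\in V$ has $\varphi(a,\nu)\le3\gamma$. By separation in $\mathbb R^Y$, each finite $Y\subseteq X$ therefore admits a distribution $e$ on $V$ with $\varphi(e,x)\le3.5\gamma$ for all $x\in Y$. On the other hand, $V$ is not playable, so every distribution $e$ on $V$ has a point with $\varphi(e,x)>8\gamma$. For a finite $U\subseteq V$, compactness gives finitely many such points that serve all distributions on $U$. The finite minimax theorem then gives $\nu$ with $\varphi(a,\nu)\ge8\gamma$ for all $a\in U$.

Apply these two facts alternately, each time to the union of the supports obtained so far. This yields distributions $e_1,\nu_1,e_2,\nu_2,\dots$ with
\[
\varphi(e_k,\nu_l)\ge8\gamma\quad(k\le l),\qquad
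\varphi(e_k,\nu_l)\le3.5\gamma\quad(k>l).
\]
Draw $k$ uniformly from $\{1,\dots,2^N\}$ and locate it by binary search. Step $t$ asks whether $k\le l_t$. Let $\epsilon_t=1$ if so, and $\epsilon_t=-1$ otherwise. These are independent fair signs, and $l_t$ is determined by the earlier ones. Given $k$, draw $a\sim e_k$ and $x_t\sim\nu_{l_t}$ independently. Then
\[
\mathbb E\sum_{t\le N}\epsilon_t\varphi(a,x_t)\ge2.25\,\gamma N.
\]

For an upper bound, start from $U_1=V$. If $x_t\in B(U_t,a)$, let $U_{t+1}$ be the cut at $x_t$ that retains $a$; otherwise let $U_{t+1}=U_t$. By Lemma~\ref{lem:cuts}, there are at most $d$ cuts. At every other step, $\varphi(a,x_t)$ is within $2\gamma$ of $|h_{U_t}(x_t)-h_V(x_t)|$. There are at most $(2N+1)^d$ choices for the times and signs of the cuts. For each fixed choice, $\sum_t\epsilon_t|h_{U_t}(x_t)-h_V(x_t)|$ is a martingale with increments bounded by one, because $\epsilon_t$ is independent of $x_1,\dots,x_t$ and the earlier signs. The sub-Gaussian maximal inequality gives
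\[
\mathbb E\sum_{t\le N}\epsilon_t\varphi(a,x_t)\le2\gamma N+d+\sqrt{2Nd\log(2N+1)}.
\]
For large $N$, the two bounds contradict each other.
\end{proof}

\subsection{The Rank-Penalized Prior}

Fix the choices of $e_V$ and $\nu_V$ in advance. To \emph{cut $V$ along $\nu$}, draw $x\sim\nu$ and a uniform sign, and replace $V$ by the corresponding cut. To \emph{settle} $V$, repeatedly cut the current space $V$ along $\nu_V$ until it is playable. By Lemma~\ref{lem:cuts}, this takes at most $d+1$ cuts.

\begin{algorithm}[H]
\caption{Prior on paths at scale $\gamma$}\label{alg:prior}
\begin{algorithmic}[1]
\Require $0<\delta\le\min\{\gamma,1/(2T)\}$; distributions $\nu_1,\dots,\nu_{T-1}$ on $X$, given online.
\State Set $V\gets A$, settle $V$, and set $V_1\gets V$.
\For{$t=1,\dots,T-1$}
\While{a fresh coin with probability $\delta$ of heads lands heads}
\State Cut $V$ along $\nu_t$, and settle the result.
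\EndWhile
\State Set $V_{t+1}\gets V$.
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\pi$ be the law of the path $(V_1,\dots,V_T)$. It has finite support, since each cut has finitely many outcomes and $V$ is empty after $d+1$ cuts. The player maintains this law and never samples from it. A path \emph{jumps} at $t$ if $V_t\ne V_{t-1}$. Given the earlier states, this has probability at most $\delta$.

\begin{lemma}[Tracking an action]\label{lem:tracking}
For every $a\in A$ there is a set $G$ of paths with $\log(1/\pi(G))\le1+d\log(2/\delta^2)$ such that each path in $G$ jumps at most $d$ times and satisfies
\[
\nu_t\{x:|\ell(a,x)-\ell(e_{V_{t+1}},x)|>10\gamma\}\le\delta\qquad\text{for all }t<T.
\]
\end{lemma}
\begin{proof}
We prescribe an outcome for each random step, maintaining $a\in V$. While settling, we require a cut that retains $a$. By Lemma~\ref{lem:playable}, this has probability at least $\gamma/2\ge\delta^2/2$. At a coin toss with $\nu_t(B(V,a))>\delta$, we require heads and then a cut that retains $a$. This has probability at least $\delta^2/2$. At any other toss, we require tails.

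Each required cut lowers the rank and leaves it nonnegative, so there are at most $d$ of them. There are $T-1$ required tails. By backward induction on the rank and the number of remaining rounds, all requirements hold with probability at least $(1-\delta)^T(\delta^2/2)^d\ge\frac12(\delta^2/2)^d$. Let $G$ consist of the resulting paths. On them, $\nu_t(B(V_{t+1},a))\le\delta$. Outside $B(V_{t+1},a)$, the losses of $a$ and $e_{V_{t+1}}$ differ by at most $2\gamma+8\gamma$.
\end{proof}

\section{Application to General-Sum Games}\label{sec:application}

Section~\ref{sec:construction} builds a player's candidate system. Section~\ref{sec:safe} shows that conflicts between its levels are negligible. Sections~\ref{sec:verification} and~\ref{sec:regret} verify the conditions of Theorem~\ref{thm:mechanism} and bound the regret. Write
\[
\gamma_j=2^{-j-3}=b_j/64,\qquad d_j=\sfat_{\gamma_j}(\mathcal F),\qquad
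I=\int_0^1\min\{\sfat_\gamma(\mathcal F),T\}\,d\gamma.
\]

If $d_1>T$, the player uses a single leaf with a fixed action and zero costs and forecasts. The conditions of Theorem~\ref{thm:mechanism} then hold trivially, and the regret is at most $T\le16I$. From now on assume $d_1\le T$, and let $J$ be the largest $j\le H$ with $d_j\le T$.

\subsection{Probes, Gates, and Costs}\label{sec:construction}

Set
\begin{equation}\label{eq:small}
R=\left\lceil\frac5\eta\log\frac1\xi\right\rceil,\qquad
\Lambda=e^{30\eta H(R+1)},\qquad
\zeta=\frac{\xi^{H+4}}{2H\Lambda},\qquad
\delta=\frac{\zeta}{4H(R+1)}.
\end{equation}
A gate will take $R$ rounds to close, and by~\eqref{eq:drift} a weight grows by a factor of at most $\Lambda$ in $R+1$ rounds. Note that $\log(1/\delta)=O(H\log(1/\xi))=O(\log T\log(nT))$.

Level $j$ uses the prior of Algorithm~\ref{alg:prior} with scale $\gamma_j$ and parameter $\delta$. All levels receive the same distributions $\nu_t$, defined below. For a leaf $\omega$, let $e_{j,t}$ be the mixed action $e_V$ of the $t$-th state $V$ of $\omega_j$, and let $e_{0,t}$ be the zero measure. We usually omit $\omega$ from the notation. Define the increment and the \emph{conflict set} of level $j$ by
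\[
\psi_{j,t}(x)=\ell(e_{j,t}-e_{j-1,t},x),\qquad
E_{j,t}=\{x:|\psi_{j,t}(x)|>30\gamma_j\}.
\]
Always $|\psi_{j,t}|\le1$. In particular, $E_{1,t}=\emptyset$.

\paragraph{Probes.}
After round $t<T$, the player chooses a nonempty set $Z_t\subseteq X$ with $|Z_t|\le H/\zeta$ such that
\begin{equation}\label{eq:probes}
p_t\{\omega:x\in E_{j,t},\ E_{j,t}\cap Z_t=\emptyset\}\le\zeta
\qquad\text{for all }x\in X\text{ and all }j.
\end{equation}
To find it, start with any one point and keep adding a point that violates~\eqref{eq:probes}. Each addition increases $\sum_{j\ge2}p_t\{E_{j,t}\cap Z_t\ne\emptyset\}$ by more than $\zeta$, so there are at most $(J-1)/\zeta$ additions.

The player also chooses a distribution $\mu'_t$ on $X$ with $\ell(\cdot,\mu_t')=u_t$. One exists, since $\mu_t$ qualifies. Both choices follow a fixed rule. Let $\nu_t$ be the average of $\mu'_t$ and the uniform distribution on $Z_t$.

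\paragraph{Gates.}
For $2\le j\le J$, let $\tau_j(\omega)$ be the first round $t\ge2$ with $E_{j,t}\cap Z_{t-1}\ne\emptyset$, or $\infty$ if there is none. Define
\[
\theta_{j,t}=\frac1{1+\xi^2e^{\eta\max\{t-\tau_j,0\}}},\qquad
\Theta_{j,t}=\prod_{k=2}^j\theta_{k,t},\qquad
g_t=\sum_{j=1}^J\Theta_{j,t}(e_{j,t}-e_{j-1,t}),
\]
where $\Theta_{1,t}=1$. Setting $\theta_{J+1,t}=0$, we can also write
\begin{equation}\label{eq:mixture}
g_t=\sum_{j=1}^J\Theta_{j,t}(1-\theta_{j+1,t})\,e_{j,t}.
\end{equation}
So $g_t$ is a mixed action: it descends through the levels, passing gate $j$ with probability $\theta_{j,t}$, and plays the last level reached.

\paragraph{Costs and forecasts.}
Let $c_{j,t}$ and $m_{j,t}$ be, respectively, the numbers
\[
\Theta_{j,t}\,\psi_{j,t}(\mu_t)\qquad\text{and}\qquad\Theta_{j,t}\,\psi_{j,t}(\widehat\mu_t),
\]
clipped to $[-b_j,b_j]$. The player can compute them from its loss vectors, since $\psi_{j,t}(\mu_r)=u_r(e_{j,t}-e_{j-1,t})$. They depend only on the first $t$ states of $\omega_1,\dots,\omega_j$. This completes the candidate system.

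\subsection{Conflicts Are Negligible}\label{sec:safe}

Let $\bar\mu_t=\mu_t+\sum_r|\alpha_r|\mu_{t-r}$, a nonnegative measure of mass at most three. Call a leaf \emph{safe in round $t$} if $\theta_{j,t}\,\bar\mu_t(E_{j,t})\le3\xi^3$ for all $2\le j\le J$.

At a safe leaf nothing is clipped. Indeed, both numbers above have modulus at most $60\gamma_j+3\xi^3\le b_j$. In particular,
\begin{equation}\label{eq:true-cost}
c_t(\omega)=u_t(g_t(\omega))\qquad\text{if $\omega$ is safe in round $t$.}
\end{equation}

\begin{lemma}[Almost all leaves are safe]\label{lem:safe}
For $t\ge R+2$, the leaves that are unsafe in round $t$ have $p_t$-probability at most $\xi^{H+1}$.
\end{lemma}
\begin{proof}
Say that a leaf is \emph{exposed at $x$} if $x\in E_{j,t}$ and $\theta_{j,t}>\xi^3$ for some $j\ge2$. Fix $x$, and put $s=t-R-1\ge1$.

Consider a leaf that is exposed at $x$ through level $j$, and none of whose paths jumps in $(s,t]$. Then $E_{j,s}=E_{j,s+1}=E_{j,t}$. If this set met $Z_s$, we would have $\tau_j\le t-R$, and hence $\theta_{j,t}\le\xi^{-2}e^{-\eta R}\le\xi^3$. So $E_{j,s}$ contains $x$ and misses $Z_s$. By~\eqref{eq:probes}, such leaves have $p_s$-probability at most $H\zeta$.

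Under $p_s$, the steps after time $s$ follow the prior. The leaves with a jump in $(s,t]$ thus have $p_s$-probability at most $H(R+1)\delta\le\zeta$. Since $p_t\le\Lambda p_s$,
\[
p_t\{\omega:\omega\text{ is exposed at }x\}\le2H\Lambda\zeta=\xi^{H+4}\qquad\text{for every }x.
\]
An unsafe leaf has a level with $\theta_{j,t}>\xi^3$ and $\bar\mu_t(E_{j,t})>3\xi^3$. It is therefore exposed on a set of $\bar\mu_t$-measure greater than $3\xi^3$. The $p_t$-average of this measure is at most $3\xi^{H+4}$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Verifying the Conditions of the Mechanism}\label{sec:verification}

Take $s_0=R+1$, which is the same for all players, and fix $s_0\le s\le T-W$. Call a leaf regular if none of its paths jumps in $(s,s+W]$ and it is safe in each of these rounds.

\paragraph{Negligible exceptions.}
Under $P[L_s]$, a jump in the window has probability at most $HW\delta$. By Lemma~\ref{lem:safe} and~\eqref{eq:drift}, the leaves that are not regular have probability at most
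\[
HW\delta+W2^H\xi^{H+1}\le\xi^H.
\]

\paragraph{Slow actions.}
At a regular leaf, $e_{j,t}$, $\psi_{j,t}$, and $E_{j,t}$ keep their values from round $s$ throughout the window. For $2\le j\le J$ and $|w-s|<2W$, put
\[
\widetilde\theta_j(w)=
\begin{cases}
1/(1+\xi^2e^{\eta(w-\tau_j)})&\text{if }\tau_j\le s,\\
1/(1+\xi^2)&\text{if }\tau_j>s.
\end{cases}
\]
Define $\widetilde\Theta_j(w)$ and $\widetilde g(w)$ from these gates in the same way as $\Theta_{j,t}$ and $g_t$.

Each $\widetilde\theta_j(w)$ has the form $1/(1+v)$ with $|\arg v|\le2\eta W\le\sigma$. It is therefore holomorphic, and
\[
1\le|\widetilde\theta_j|+|1-\widetilde\theta_j|=\frac{1+|v|}{|1+v|}\le\frac1{\cos\sigma}\le e^{\sigma^2}.
\]
By~\eqref{eq:mixture}, both $\|\widetilde g(w)\|_1$ and $|\widetilde\Theta_j(w)|$ are at most $e^{\sigma^2H}\le1+1/(8n)$.

Let $t$ be a round in the window. If $\tau_j\le s$, then $\theta_{j,t}=\widetilde\theta_j(t)$. Otherwise they differ by at most $\xi^2(e^{\eta W}-1)\le\xi^2$. Changing the gates one at a time gives
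\[
|\Theta_{j,t}-\widetilde\Theta_j(t)|\le H\xi^2\le\xi/2,\qquad
\|g_t-\widetilde g(t)\|_1\le2H\xi^2\le\xi.
\]

\paragraph{Linear costs.}
Set
\[
\widetilde c_j(w,x)=\widetilde\Theta_j(w)\,\psi_{j,s}(x)\,\mathbf 1\{x\notin E_{j,s}\}.
\]
This depends only on $\omega_1,\dots,\omega_j$ and has modulus at most $60\gamma_j\le b_j$. Along the branch to a regular leaf, nothing is clipped. By safety, removing the conflict set changes a cost or a forecast by at most $3\xi^3\le\xi b_j/2$. Replacing $\Theta_{j,t}$ by $\widetilde\Theta_j(t)$ then changes it by at most $60\gamma_j\xi/2\le\xi b_j/2$. All three conditions of Theorem~\ref{thm:mechanism} hold.

\subsection{The Regret Bound}\label{sec:regret}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Every player runs Algorithm~\ref{alg:mechanism} with the system above. By Section~\ref{sec:verification}, Theorem~\ref{thm:mechanism} applies. Fix a player with $d_1\le T$, an action $a$, and $T'\le T$. Let $G_j$ be the set of paths given by Lemma~\ref{lem:tracking} for $a$ at scale $\gamma_j$.

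\paragraph{Leaves that track $a$.}
Fix $\omega\in\prod_jG_j$ and $t<T$. Each point of $Z_t$ has $\nu_t$-mass at least $\zeta/(2H)>\delta$. Hence $|\ell(a,x)-\ell(e_{j,t+1},x)|\le10\gamma_j$ for all $x\in Z_t$ and all $j$. Since $10\gamma_j+10\gamma_{j-1}=30\gamma_j$, no conflict set $E_{j,t+1}$ meets $Z_t$. Thus every $\tau_j$ is infinite, and $1-\Theta_{j,t}\le H\xi^2$ in all rounds.

Next, $\mu'_t\le2\nu_t$, and $\mu'_t$ induces the loss vector $u_t$. Therefore
\[
|u_t(a)-u_t(e_{j,t+1})|\le10\gamma_j+2\delta\le11\gamma_j.
\]
Let $k\in\{0,\dots,J\}$ be largest such that none of $\omega_1,\dots,\omega_k$ jumps at $t+1$. For $j\le k$, the last bound holds with $e_{j,t}$ in place of $e_{j,t+1}$. So $|\psi_{j,t}(\mu_t)|\le33\gamma_j$, and the cost of level $j$ is not clipped. Telescoping gives
\[
\sum_{j\le k}c_{j,t}\le u_t(e_{k,t})+8H\xi^2\le u_t(a)+11\gamma_k+\xi,
\]
which is trivially true for $k=0$ as well. If $k<J$, the remaining levels cost at most $2b_{k+1}$, and $11\gamma_k\le b_{k+1}$. We charge this excess of $3b_{k+1}$ to the jump of $\omega_{k+1}$. Path $\omega_j$ jumps at most $d_j$ times, and round $T$ costs at most $8$. Hence
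\begin{equation}\label{eq:comparator}
L_{T'}(\omega)\le\sum_{t\le T'}u_t(a)+3\sum_{j\le J}b_jd_j+11\gamma_JT+9.
\end{equation}

\paragraph{The player's loss.}
Always $u_t(g_t(\omega))-c_t(\omega)\le9$. By~\eqref{eq:true-cost} and Lemma~\ref{lem:safe},
\[
\sum_{t\le T'}u_t(q_t)\le\sum_{t\le T'}\langle p_t,c_t\rangle+9(R+2).
\]
Combine this with~\eqref{eq:utility},~\eqref{eq:comparator}, and Lemma~\ref{lem:tracking}. Since $a$ was arbitrary,
\[
\Reg(T')\le O\!\left(\frac{\log(1/\delta)}\eta\Bigl(1+\sum_{j\le J}\gamma_jd_j\Bigr)+\gamma_JT+R+W\right).
\]

\paragraph{Summing the scales.}
For $j\le J$, the integrand of $I$ is at least $d_j$ on $(\gamma_j/2,\gamma_j]$. Hence $\sum_{j\le J}\gamma_jd_j\le2I$. If $J=H$, then $\gamma_JT\le1$. Otherwise $d_{J+1}>T$, and so $\gamma_JT\le2I$. Finally, $1/\eta=O(\sqrt n\log^{3.5}T)$, $\log(1/\delta)=O(\log T\log(nT))$, and $R+W=O(\log(nT)/\eta)$. The theorem follows.
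\end{proof}

\section{Proof of the Lower Bound}\label{sec:lower}

As in~\cite{HM10}, we view uncoupled dynamics as a communication protocol. The hard instance is pointer chasing~\cite{NW93}, analyzed by round elimination~\cite{MNSW98}. One real probability can encode an entire finite game, so we use uncountable action sets and replace counting by the diagonal argument of K\H{o}nig's theorem.

\paragraph{The game.}
Both players have action set $\mathbb R^m$. Player 1 \emph{owns} the odd coordinates, and player 2 owns the even ones. A player's \emph{rule} prescribes each coordinate it owns as a function of the preceding coordinates. An action is \emph{legal} for a player if it obeys that player's rule. Exactly one action $a_*$, the \emph{solution}, is legal for both.

A player's loss is $1$ if its action is illegal for it. The loss is $1/2$ if its action is legal, the two actions differ, and the opponent owns the first coordinate where they differ. Otherwise the loss is $0$. Each loss function depends only on that player's rule.

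\begin{lemma}[Dimension and regret of the game]\label{lem:game}
For all rules, $\sfat_\gamma(\mathcal F_i)\le m+1$ for all $i$ and $\gamma>0$. If there are $T_0$ rounds in which neither player gives positive probability to $a_*$, then $\Reg_1(T)+\Reg_2(T)\ge T_0/2$.
\end{lemma}

\begin{lemma}[Round elimination]\label{lem:rounds}
Suppose that each player knows only its own rule. The players deterministically and alternately send $k\le m-1$ real numbers, starting with the player who does not own the first coordinate. Then some transcript arises from pairs of rules with infinitely many different solutions.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
The loss of an unknown legal action can be predicted online with at most $m$ mistakes. Maintain a known prefix of the action. If the prefix is complete, or the query does not extend it, the loss is determined. Otherwise, predict as if the first difference were at the next coordinate. A mistake shows that the query agrees with the action there, which lengthens the prefix. These loss functions take only two values, so they shatter no tree of depth $m+1$. All illegal actions give the same constant function, which fits at most one path of a tree. A shattered tree of depth $m+2$ would thus have a subtree of depth $m+1$ shattered by legal actions alone. This proves the first claim.

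For a pure profile, let $S$ be the sum over both players of the loss saved by deviating to $a_*$. Against a legal action, $a_*$ has loss $0$, because both obey the opponent's rule. Against an illegal action, it has loss at most $1/2$. So if $k\ge1$ of the two actions are illegal, then $S\ge k-k/2\ge1/2$. If both are legal and the profile is not $(a_*,a_*)$, then they differ, and $S=1/2$. At $(a_*,a_*)$, we have $S=0$. The sum of the regrets is at least the sum of the expectations of $S$ over the rounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rounds}]
We use induction on $k$. For $k=0$, every action is a possible solution.

For $k\ge1$, the first speaker's rule is a family $(r_c)_{c\in\mathbb R}$ of rules for the last $m-1$ coordinates, one for each value $c$ of the first coordinate. We claim that there is $c$ such that every possible $r_c$ occurs in some family whose first message is $c$. If not, choose for each $c$ a rule $r_c$ that occurs in no such family. The family so chosen has some first message $c$, which contradicts the choice of $r_c$.

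Fix this $c$. Given rules for the last $m-1$ coordinates, the players extend them privately. The first speaker picks a family that has first message $c$ and has its given rule as $r_c$. The other player prescribes $c$ for the first coordinate, follows its given rule after $c$, and follows a fixed rule elsewhere. The first message is now constant. The other $k-1$ messages form a protocol for dimension $m-1$ with the roles exchanged, and its first speaker again does not own the first coordinate. The full solution is $c$ followed by the smaller solution, so the induction hypothesis applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $I=\int_0^1\min\{D(\gamma),T\}\,d\gamma$. The interval $(0,1/T)$ contributes at most one, and $\int_{1/T}^1d\gamma/\gamma=\log T$. So some $\beta\in[1/T,1]$ satisfies
\[
\beta\min\{D(\beta),T\}\ge(I-1)/\log T.
\]
If $D(\beta)\le3$, the claimed bound is negative and the zero game suffices. Otherwise take $m=D(\beta)-1$ and multiply the losses above by $\beta$. The dimension is then zero at scales above $\beta$. By Lemma~\ref{lem:game}, it is at most $D(\beta)\le D(\gamma)$ at scales $\gamma\le\beta$.

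Let $T_0=\min\{T,m-2\}$. The first $T_0$ rounds can be simulated by $T_0+1$ alternating messages, starting with player 2. Message $k$ lists the sender's mixed actions in those of the rounds $k-1,k$ that lie in $[1,T_0]$. There are continuum many mixed actions, so each message can be encoded by a real number.

Take the transcript given by Lemma~\ref{lem:rounds}. Its mixed actions have finite supports, so some pair of rules producing it has its solution outside all of them. By Lemma~\ref{lem:game}, some player has regret at least
\[
\frac{\beta T_0}4\ge\frac{\beta\min\{D(\beta),T\}-3}4\ge\frac I{4\log T}-2.\qedhere
\]
\end{proof}

\appendix
\section{Unknown Horizons and Adversarial Opponents}\label{sec:extensions}

Two standard extensions follow because Theorem~\ref{thm:upper} holds for every $T'\le T$ and regret is subadditive over consecutive blocks of rounds.

\paragraph{Unknown horizon.}
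The players restart together on blocks of lengths $2,4,8,\dots$. Summing over the blocks multiplies the bound by $O(\log T)$.

\paragraph{Adversarial opponents.}
A player can compute its own regret from its loss vectors. If the regret ever exceeds the bound of Theorem~\ref{thm:upper}, the player switches permanently to any algorithm designed for adversarial opponents. This never happens in self-play. Against arbitrary opponents, the regret exceeds the guarantee of that algorithm by at most the bound of Theorem~\ref{thm:upper} plus one.

\end{document}
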